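\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{rmk}{Remark}
\newproof{proof}{Proof}
\def\endzm{\hfill$\Box$\bigskip}
\def\bx{\boldsymbol{x}} \def\by{\boldsymbol{y}} \def\bz{\boldsymbol{z}}
\def\bo{\boldsymbol{o}} \def\bs{\boldsymbol{s}} \def\bp{\boldsymbol{p}}
\def\bu{\boldsymbol{u}} \def\bm{\boldsymbol{m}} \def\bze{\boldsymbol{0}}
\def\K{\mathcal K} \def\D{\mathcal D} \def\ee{\mathrm e}
\def\OPT{\mathrm{OPT}} \def\tM{\textbf{M$k$K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{The optimal ratio for non-monotone $k$-submodular maximization subject to a knapsack constraint, for every $k\ge5$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We consider the maximization of a nonnegative, possibly non-monotone $k$-submodular function under a knapsack constraint. For every $k\ge5$, we give a randomized algorithm with polynomially many value queries and approximation ratio $\frac{k}{2k-1}$. This matches the known oracle bound for the unconstrained monotone problem. For $k=3,4$, the ratio is $\frac59$. The best ratio in the literature is $\frac12$, for both monotone and non-monotone functions.
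\end{abstract}
\end{frontmatter}

\section{Introduction}
Let $E$ be a set of $n$ elements, let $[k]=\{1,\dots,k\}$, and let $(k+1)^E$ be the family of tuples $\bx=(X_1,\dots,X_k)$ of pairwise disjoint subsets of $E$. We call $f:(k+1)^E\to\mathbb R_+$ \emph{$k$-submodular} if
\[
f(\bx)+f(\by)\ge f(\bx\sqcup\by)+f(\bx\sqcap\by)\qquad\text{for all }\bx,\by,
\]
where the $i$-th set of $\bx\sqcap\by$ is $X_i\cap Y_i$ and that of $\bx\sqcup\by$ is $(X_i\cup Y_i)\setminus\bigcup_{j\ne i}(X_j\cup Y_j)$. Write $\bx\preceq\by$ when $X_i\subseteq Y_i$ for all $i$. The function is \emph{monotone} if it is nondecreasing in this order. The support of $\bx$ is $P(\bx)=\bigcup_iX_i$.

Such functions model decisions in which every selected element also receives one of $k$ labels, such as a sensor type or an advertising topic. A budget on the selected elements leads to a knapsack constraint.

\textbf{Our contributions.}
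Given costs $c_e\ge0$, a budget $L$ and a value oracle for $f$, the problem \tM\ is
\[
\OPT=\max\{f(\bx):\ c(P(\bx))\le L\},\qquad c(S)=\sum_{e\in S}c_e .
\]
Xiao, Liu, Zhou and Li~\cite{XLZL} gave deterministic algorithms with ratio $\frac12(1-\ee^{-2})$ for monotone $f$ and $\frac13(1-\ee^{-3})$ for general $f$, the latter with $O(n^9k^8)$ queries. Both ratios have since been raised to $\frac12$ \cite{W,CCG}. For $k\ge3$ and general $f$, we obtain the expected ratio
\[
\alpha=\min\Big\{\frac59,\ \frac{k}{2k-1}\Big\}
\]
with $O(n^9k^5)$ queries (Theorem~\ref{main}). Chen~\cite{C} proved that, for fixed $k\ge2$ and $\varepsilon>0$, the ratio $\frac{k}{2k-1}+\varepsilon$ requires exponentially many queries, even for monotone functions without a constraint. Our ratio is therefore optimal for every $k\ge5$. We do not claim optimality for $k=3,4$, and we do not treat $k=2$.

The cases $k\le7$ have an additional obstacle. If $f$ is required to be nonnegative only on feasible solutions, then the ratio $0.537<\frac7{13}$ is impossible (Theorem~\ref{barrier}). The analysis must thus use nonnegativity at infeasible points. The usual way of doing so, which goes back to~\cite{FMV}, gives up a constant fraction of $\OPT$, and an optimal ratio leaves no room for this loss. Our main new step avoids it: we replay part of the algorithm's trajectory from a possibly infeasible point, and use nonnegativity only at the start of the replay (Lemmas~\ref{replay} and~\ref{discount}).

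\textbf{Related work.}
Without constraints, Ward and \v{Z}ivn\'y~\cite{WZ} gave greedy ratios $\frac12$ and $\frac13$ for monotone and general functions. Iwata, Tanigawa and Yoshida~\cite{ITY} improved them to $\frac k{2k-1}$ and $\frac12$. For general functions, Aggarwal~\cite{A} reached $\frac k{2k-1}-\varepsilon$ when $k\ge5$ and $\frac{\sqrt{17}-3}2-\varepsilon$ when $k=3,4$.

Under a knapsack constraint, the monotone case was studied in~\cite{TWC}. The multilinear extension gives $\frac12-\varepsilon$ and $\frac13-\varepsilon$ for monotone and general functions~\cite{HWZ}, and Wang~\cite{W} obtained $\frac12$ and $\frac13$ greedily. For general functions, Chen et al.~\cite{CCG} obtained $\sqrt2-1$ and, in a revised version, $\frac12$. The ratio $\frac12-\varepsilon$ extends to any fixed number of knapsacks~\cite{CGJY}. Under a matroid constraint, $0.48$ is known~\cite{WWY}.

The closest work in method is~\cite{A}, which gives $0.454$ for \tM\ with $k\ge3$, and more for loose constraints. Like that paper, we use the reduction to online linear optimization of Pedramfar and Aggarwal~\cite{PA}. The cone $\K$ below is taken from~\cite{A}, and condition~(\ref{pay}) is a variant of its block rules. Comparing with a hybrid of the optimum and the current solution follows~\cite{WZ,ITY,HWZ}, and the exponential weights are those of continuous greedy~\cite{CCPV}.

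\section{Preliminaries}
Let $\bze$ be the empty solution. For $e\notin P(\bx)$, let $\Delta_{e,i}f(\bx)$ be the gain from adding $e$ to $X_i$.

\begin{lemma}[\cite{WZ}]\label{char}
A function $f$ is $k$-submodular if and only if $\Delta_{e,i}f(\bx)\ge\Delta_{e,i}f(\by)$ for $\bx\preceq\by$ and $e\notin P(\by)$, and $\Delta_{e,i}f(\bx)+\Delta_{e,j}f(\bx)\ge0$ for $e\notin P(\bx)$ and $i\ne j$.
\end{lemma}

We discard the elements of cost above $L$. By Lemma~\ref{char}, all marginal gains lie in $[-M,M]$, where $M=\max_{e,i}\Delta_{e,i}f(\bze)\le\OPT$. We assume $M>0$, since otherwise $f$ is constant.

For $v\in\mathbb R_+^k$, put $|v|=\sum_iv_i$. Let $\iota_1,\dots,\iota_k$ be the unit vectors and let $\iota_0=0$. Define the convex cone
\[
\K=\{v\in\mathbb R_+^k:\ 2v_i\le|v|\text{ for all }i\}.
\]
Let $\D$ be the set of points $\bx=(x_e)_{e\in E}$ with \emph{rows} $x_e\in\mathbb R_+^k$ satisfying $|x_e|\le1$. A solution $\bo$ with labels $o(e)\in\{0,\dots,k\}$, where $0$ means unselected, is identified with the point with rows $\iota_{o(e)}$. The multilinear extension $F(\bx)$ is the expected value of $f$ when each $e$ independently receives label $i$ with probability $x_{e,i}$~\cite{HWZ}. Its gradient in row $e$ is $\nabla_eF$. The $i$-th entry of $\nabla_eF$ is the expectation of $\Delta_{e,i}f$ over the labels of the other elements.

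\begin{lemma}\label{ext}
The following hold on $\D$.

{\rm (I)} If $\bx\le\bz$, then $\nabla F(\bx)\ge\nabla F(\bz)$. In particular, $F$ is concave in nonnegative directions.

{\rm (II)} $\ip{v}{\nabla_eF(\bx)}\ge0$ for $v\in\K$.

{\rm (III)} Let $\bz(\tau)\ge\bx(\tau)$ be piecewise smooth paths. If $d_e(\tau)\ge0$ and $z_e'(\tau)+d_e(\tau)\in\K$ for all $e$, then
\[
F(\bz(T))\ge F(\bz(0))-\int_0^T\sum_e\ip{d_e(\tau)}{\nabla_eF(\bx(\tau))}\,d\tau .
\]

{\rm (IV)} If $\bu,\bar\bu\ge0$ have no common nonzero coordinate and $|u_e|=|\bar u_e|\le1-|z_e|$ for all $e$, then $F(\bz+\bu)+F(\bz+\bar\bu)\ge2F(\bz)$.
\end{lemma}
\begin{proof}
For (I), couple the two random solutions so that one precedes the other. For (II), if an entry of $\nabla_eF$ is negative, then every other entry is at least its absolute value. Part (III) follows by integrating
\[
\ip{z_e'}{\nabla_eF(\bz)}\ge-\ip{d_e}{\nabla_eF(\bz)}\ge-\ip{d_e}{\nabla_eF(\bx)}.
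\]
For (IV), extend one sample of $\bz$ to samples of $\bz+\bu$ and $\bz+\bar\bu$ that add the same elements with different labels. Their meet and their join both equal the sample of $\bz$.
\endzm
\end{proof}

The next lemma is pipage rounding~\cite{AS}, in the form used in~\cite{HWZ,A}.

\begin{lemma}\label{round}
Any $\bx\in\D$ can be rounded, without queries, to a solution of expected value at least $F(\bx)$ whose cost never exceeds $\sum_ec_e|x_e|+\max_ec_e$.
\end{lemma}
\begin{proof}
For each nonzero row, independently draw a label from $x_e/|x_e|$. With these labels fixed, $f$ is a submodular set function, and its multilinear extension at $(|x_e|)_e$ has expectation $F(\bx)$. While two elements $e,e'$ of positive cost are fractional, make a mean-zero random move along $(1/c_e,-1/c_{e'})$ that makes one of them integral. This preserves the cost, and the extension is convex in this direction. Finally, round the remaining coordinates independently.
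\endzm
\end{proof}

\begin{lemma}[\cite{Z}]\label{ogd}
Let $\mathcal P$ be compact and convex with diameter at most $D$. For any vectors $\hat\Phi^1,\dots,\hat\Phi^N$ of norm at most $C$, projected gradient ascent with step $D/(C\sqrt N)$ produces $\bm^1,\dots,\bm^N\in\mathcal P$ with $\sum_j\ip{\hat\Phi^j}{\by-\bm^j}\le DC\sqrt N$ for all $\by\in\mathcal P$.
\end{lemma}

\section{A randomized algorithm for \tM}
From now on $k\ge3$. To every $\bm\in\D$ with all $|m_e|<1$, we will assign a point $\bx(\bm)\in\D$, computed without queries, and a vector $\Phi(\bm)$. They have three properties.
\begin{itemize}
\item[(P1)] $|x_e(\bm)|\le|m_e|$ for every $e$.
\item[(P2)] For every $\bo\in(k+1)^E$,
\[
F(\bx(\bm))\ge\alpha f(\bo)+\tfrac7{16}f(\bze)-\ip{\Phi(\bm)}{\bo-\bm}.
\]
\item[(P3)] $O(nk)$ queries give an unbiased estimate of $\Phi(\bm)$ whose entries are $O(M)$.
\end{itemize}
Gradient ascent makes the last term of (P2) small on average. The algorithm also enumerates three labeled elements, whose value pays for this error and for the room needed in rounding.

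\begin{algorithm}[htb]
\caption{Randomized algorithm for \tM}\label{alg}
\textbf{Input:} $E$, $c$, $L$, $f$, and $N=C_0n^4k$ for a large absolute constant $C_0$.\\
\textbf{Output:} A feasible solution.
\begin{algorithmic}[1]
\STATE Record all feasible solutions with at most three elements
\FOR{every $\bs$ with $|P(\bs)|=3$ and every $e^\circ\notin P(\bs)$ with $L':=L-c(P(\bs))-c_{e^\circ}\ge0$}
\STATE Work with $f'=f(\bs\sqcup\cdot)$ on $E'=\{e\notin P(\bs):c_e\le c_{e^\circ}\}$
\STATE $\mathcal P:=(1-\frac1N)\{\bm\in\D:\sum_{e\in E'}c_e|m_e|\le L'\}$ and $\bm^1:=\bze$
\FOR{$j=1,\dots,N$}
\STATE Round $\bx(\bm^j)$ by Lemma~\ref{round}, add $\bs$, and record the result
\STATE Estimate $\Phi(\bm^j)$ by (P3) and obtain $\bm^{j+1}$ as in Lemma~\ref{ogd}
\ENDFOR
\ENDFOR
\STATE \textbf{return} the best recorded solution
\end{algorithmic}
\end{algorithm}

\textbf{Constants.}
Let $\gamma=\max\{\frac45,1-\frac1k\}$, so that $\alpha=1/(1+\gamma)$, and let $r=\frac7{120}$. Choose $\Lambda\in(0,\ln\frac{16}7)$ with
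\[
\alpha=1-\ee^{-\Lambda}-\tfrac1{40}(\Lambda-1+\ee^{-\Lambda}).
\]
This is possible because the right side is $0$ at $0$ and exceeds $0.5558$ at $\ln\frac{16}7$. Put
\[
W_0=\ee^{-\Lambda},\qquad\eta=\frac{\Lambda-1+W_0}{40W_0},\qquad\rho=\frac7{13W_0}-1 .
\]
Then $1-\alpha=(1+\eta)W_0$ and $\frac7{16}\le W_0<\frac12$. Since $\eta$ increases with $\Lambda$,
\begin{equation}\label{const}
\eta\le0.0151,\qquad0\le\rho\le\tfrac3{13},\qquad\gamma\rho=\tfrac7{13}(1+\eta)(1+\gamma)-\gamma\le0.184 .
\end{equation}

\textbf{Directions for one row.}
Fix a row $m$ of $\bm$, and number its labels so that $m_1\ge\dots\ge m_k$. Each row uses its own numbering. Put
\[
\mu=|m|,\qquad m_0=1-\mu,\qquad\nu=\mu-m_1,\qquad b=(m_1-\nu)^+ .
\]
The row is \emph{light} if $\mu\le0.55$ and \emph{heavy} otherwise. For $i\in[k]$, let $\kappa^i$ be the uniform distribution on two labels other than $i$, and let $\kappa^0=0$. Both $\kappa^i$ and $\iota_i+\kappa^i$ belong to $\K$.

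We say that $v\ge0$ \emph{pays for $\pi\in\mathbb R^k$ at rate $a$} if there are \emph{charges} $d^0,\dots,d^k\in\mathbb R_+^k$ with $|d^i|\le2|v|$ such that
\begin{equation}\label{pay}
v=\pi+a\sum_{i=0}^km_id^i,\qquad v-|v|\iota_i+d^i\in\K\quad(0\le i\le k).
\end{equation}
By Lemma~\ref{ext}(III), $d^i$ bounds the loss from overwriting label $i$ by $v$. For a fixed rate, the relation is preserved under nonnegative linear combinations of pairs $(v,\pi)$.

Our first direction is defined for $0\le a\le\bar a$, where $\bar a=\frac97$ for light rows and $\bar a=\frac67$ for heavy rows. Let
\begin{gather*}
A=\frac a{1+a},\qquad\psi=1-2m_1-am_1(1-m_1),\\
\varphi=\frac{A\psi}{1+aAm_1(1-m_1)},\qquad h=\mu+b\varphi .
\end{gather*}
Let $\hat h(\mu)$ be the piecewise linear function through $(\frac13,0.365)$, $(0.55,0.561)$ and $(1,1)$.

\begin{lemma}\label{hbound}
If $\mu\le\frac13$, then $\psi>0$ and $\mu\le h\le\min\{0.404,\frac{25}{16}\mu\}$. If $\mu\ge\frac13$, then $h\le\hat h(\mu)$. In particular, $ah<1$.
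\end{lemma}
\begin{proof}
If $\mu\le\frac13$, then $\psi\ge\frac13-\frac97\cdot\frac29>0$ and
$b\varphi\le\frac9{16}m_1(1-2m_1)\le\frac9{16}\min\{\frac18,\mu\}$.

Let $\mu\ge\frac13$ and $z=1-2m_1$. We may assume $b,z>0$, so that $b=1-\mu-z$ and $z\le\frac23$. For $y=z^2/(1+z)$, the inequality $\varphi\le y$ reads
\[
\tfrac14(1-z^2)(1+y)a^2-(z-y)a+y\ge0 .
\]
It holds because the discriminant is $z^3(z^3+z^2-1)/(1+z)^2<0$. Hence
\[
h-\mu\le\max_{0\le z\le1}\frac{(1-\mu-z)z^2}{1+z}.
\]
The maximum is convex in $\mu$, and is attained at the nonnegative root of $2z^2+(2+\mu)z=2(1-\mu)$. Its values at $\mu=\frac13,\,0.55,\,1$ are $0.0306\ldots$, $0.0104\ldots$ and $0$.
\endzm
\end{proof}

Set $\vartheta=\min\{1,b(1-\mu)/r\}$ if $\mu\le\frac13$, and $\vartheta=0$ otherwise. Define
\begin{gather*}
\beta=\frac{\vartheta}{40}\cdot\frac{a(1-\mu)}{1+a(1-m_1)},\qquad g=\frac{h-\beta}{1-ah},\qquad J=\frac{b(1+ag)}{1+am_1},\\
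q=\frac{a(1-m_1)J}{1+a(1-m_1)}-\beta,\qquad v(a)=(1+ag)(m-b\iota_1)+J\iota_1+q\kappa^1 .
\end{gather*}
Let $v^\circ(a)$ be given by the same formulas with $\vartheta$ replaced by $0$.

\begin{lemma}\label{light}
We have $v(a)\ge0$ and $|v(a)|=g$. There are charges satisfying (\ref{pay}) for $v=v(a)$ and $\pi=m$, with the condition for $i=0$ replaced by
\begin{equation}\label{zero}
v-\lambda(\iota_1+\tfrac47\kappa^1)+d^0\in\K\qquad\text{for }r\vartheta\le\lambda\le\frac{r\vartheta}{1-\mu}.
\end{equation}
Also, $v^\circ(a)$ pays for $m$ at rate $a$, and $1+a|v^\circ(a)|=1/(1-ah)$.
\end{lemma}
\begin{proof}
Note that $m-b\iota_1\in\K$ and $1+ag=(1-a\beta)/(1-ah)>0$. The coordinates of $v$ sum to $(1+ag)h-\beta=g$.

We claim that $J\ge\vartheta/20$. This is clear for $\vartheta=0$. Otherwise $h\ge m_1$ by Lemma~\ref{hbound}, so $J\ge b(1-a\beta)\ge\frac67b\ge\frac67r\vartheta=\vartheta/20$. Consequently $q\ge0$ and
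\[
J-q-\frac\vartheta{40}=\frac{J-(1+a\nu)\vartheta/40}{1+a(1-m_1)}\ge0 .
\]
Thus $v\ge0$ and $g\ge J$. Moreover $g\ge v_1=m_1+am_1(g-J)\ge m_1$, which gives $J\ge b$. Take
\[
d^0=(J-q-\tfrac\vartheta{40})\kappa^1,\qquad d^1=(g-J)\iota_1,\qquad d^j=g\iota_j+(J-q)\kappa^1\quad(j\ge2).
\]
The equation in (\ref{pay}) follows from the formula for $v_1$ and from $q=a[(1-m_1)(J-q)-m_0\vartheta/40]$. After subtracting $(1+ag)(m-b\iota_1)$, the vectors required to lie in $\K$ for $i=1$, $i\ge2$ and $i=0$ are, respectively,
\[
q\kappa^1,\qquad J(\iota_1+\kappa^1),\qquad(J-\lambda)(\iota_1+\kappa^1)+\tfrac37(\lambda-r\vartheta)\kappa^1 .
\]
They lie in $\K$ because $r\vartheta\le\lambda\le b\le J$. The same proof with $\vartheta=0$ gives the last assertion.
\endzm
\end{proof}

Heavy rows also need a direction at the larger rate $1/\gamma$. For $k\ge5$, the limit $\mu\to1$ of the next lemma corresponds to the unconstrained result of~\cite{A}.

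\begin{lemma}\label{heavy}
For a heavy row, there is a vector $v^*$ that pays for $m$ at rate $a=1/\gamma$ and satisfies $1+a|v^*|\le1.35/(1-\mu)$.
\end{lemma}
\begin{proof}
Put $t_i=am_i$, $t=a\mu\in[0.55,\frac54]$ and $t'=t-t_1$. Let $w_i=t_i/(1+t_i)$ for $i\in[k]$, and $R=\sum_{i\ge3}w_i\le t'-t_2$. Let $S\ge R$ be the unique solution of
\begin{equation}\label{S}
S=R+t_0D_0+t_1D_1+t'D_2,
\end{equation}
where
\[
D_0=(w_1-w_2-S)^+,\qquad D_1=(w_2-S)^+,\qquad D_j=(w_1-S)^+\quad(j\ge2).
\]
If $R\ge w_1$, then $S=R$ and all $D_i$ vanish. Otherwise $S<w_1$. Put $Q=S-R$ and $\sigma=w_1+w_2+S$. Let $\kappa=y\iota_2+(1-y)\iota_3$, where $y=(w_3+Q-w_2)^+/(2Q)\le\frac12$, with $y=0$ if $Q=0$.

We show that $w+Q\kappa$, whose coordinates sum to $\sigma$, pays for $a(1-\sigma)m$ with the charges
\[
d^0=D_0\kappa,\qquad d^i=(\sigma-w_i)\iota_i+D_i\kappa\quad(i\in[k]).
\]
The equation in (\ref{pay}) follows from (\ref{S}) and $w_i-t_i(\sigma-w_i)=t_i(1-\sigma)$. The cone condition asks that $w-w_i\iota_i+(Q+D_i)\kappa\in\K$, where nothing is subtracted for $i=0$. This is immediate if $R\ge w_1$, so let $R<w_1$.
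\begin{itemize}
\item For $i\ne1$, we have $Q+D_i\le w_1-R$. Hence coordinates $3,\dots,k$ are each at most $w_1$, and coordinate $2$ is at most $w_1$ plus coordinate $3$. Coordinates $2,\dots,k$ sum to at least $w_1$.
\item For $i=1$ and $y=0$, the largest coordinate is $w_2$, and the others sum to $S+D_1\ge w_2$.
\item For $i=1$ and $y>0$, we have $D_1=0$, and the two largest coordinates are equal.
\end{itemize}

It now suffices to prove $1-\sigma\ge\frac{20}{27}(1-\mu)$. We can then take $v^*=(w+Q\kappa)/(a(1-\sigma))$, for which $1+a|v^*|=1/(1-\sigma)$.

If $R\ge w_1$, concavity and $1-\gamma\le1/k$ give $\sigma\le t/(1+(1-\gamma)t)$. Thus $1-\sigma\ge(1-\mu)/(1+(1-\gamma)t)\ge\frac45(1-\mu)$.

For $R<w_1$ we prove $\sigma\le(7+16t)/27$, which is enough because $t\le\frac54\mu$. We use the elementary inequality $\lambda w_i-\lambda't_i\le(\sqrt\lambda-\sqrt{\lambda'})^2$ for $\lambda,\lambda'\ge0$.

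\textbf{Case 1. $D_0=0<D_1$.}
By (\ref{S}),
\begin{align*}
(1+t)S&\le t-t_1-t_2+(t-t_2)w_2+(t-t_1)w_1\\
&=t-2t_1-2t_2+(1+t)(w_1+w_2).
\end{align*}
With $z=(1+t)^{-1/2}$, this gives $\sigma\le4(1-z)^2+1-z^2$. Therefore
\[
7+16t-27\sigma\ge16z^{-2}-(12-9z)^2\ge0,
\]
since $0\le z(12-9z)\le4$.

\textbf{Case 2. $D_0=D_1=0$.}
Here $\sigma=w_1+w_2+R+t'D_2=2w_1+w_2-D_2$. If $t'\le\frac78$, averaging these expressions with weights $\frac8{15}$ and $\frac7{15}$ gives $\sigma\le\frac{22}{15}w_1+w_2+\frac8{15}R$. Hence
\[
\sigma-\tfrac{16}{27}t\le\Big(\sqrt{\tfrac{22}{15}}-\sqrt{\tfrac{16}{27}}\Big)^2+\Big(1-\sqrt{\tfrac{16}{27}}\Big)^2<\tfrac14<\tfrac7{27}.
\]
If $t'>\frac78$, then $w_1<\frac3{11}$ and $27\sigma\le81w_1\le16t_1+18\le7+16t$.

\textbf{Case 3. $D_0>0$.}
Now $\sigma=2w_1-D_0$. Since $t\ge0.55$, we may assume $w_1>\frac14$, and then $1+t_0+t'\le2$. From $S\ge t_1D_1$ we get $t_1D_1\le w_1w_2$. Hence (\ref{S}) yields
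\[
w_1\le2D_0+R+(1+t')w_2+w_1w_2\le2D_0+(1+w_1)t',
\]
where we used $(1+t')w_2=t_2+(t'-t_2)w_2$. Thus $t'+\frac{27}{16}D_0\ge w_1/(1+w_1)$, and
\[
27\sigma-16t\le54w_1-\frac{32w_1}{1-w_1^2}\le22w_1-32w_1^3-32w_1^5 .
\]
The last polynomial is concave. Its tangent at $0.4$ has value below $6.43$ and slope $2.544$, so it stays below $7$ for $w_1\le\frac59$.
\endzm
\end{proof}

\textbf{The point $\bx(\bm)$.}
For $j\ge2$, fix a label $j'\notin\{1,j\}$. Define
\[
\tilde m=\sum_{i=1}^km_i\kappa^i,\qquad m^\sharp=\frac1{1-\alpha}\sum_{j\ge2}m_j\big[\alpha(\iota_j+\iota_{j'})+\iota_1+\iota_{j'}\big].
\]
The vectors $\tilde m$, $m+\tilde m$ and $m^\sharp$ lie in $\K$. Also $|\tilde m|=\mu$ and $|m^\sharp|\le7\nu$. Put
\[
\begin{array}{lll}
\text{light rows:}&\chi=\eta[(1-\vartheta)\tilde m+\vartheta m^\sharp],&\tilde p=\chi+a^\circ|\chi|\,v^\circ(a^\circ),\\[1ex]
\text{heavy rows:}&\chi=\eta(1+\rho)\tilde m,&\tilde p=\chi+(\rho+|\chi|/\gamma)\,v^*,
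\end{array}
\]
where $a^\circ=\alpha/W_0\le\frac97$. Let $s=1/(1+|\tilde p|)$ and $p=s\tilde p$, so that $s=1-|p|$.

At any rate $a$, the vector $\chi\in\K$ pays for $\chi-a|\chi|m$, with charges $|\chi|\iota_i$. Hence
\begin{equation}\label{prepay}
p\text{ pays for }
\begin{cases}
s\chi\ \text{ at rate }\alpha/W_0&\text{in a light row},\\
s(\chi+\rho m)\ \text{ at rate }1/\gamma&\text{in a heavy row}.
\end{cases}
\end{equation}
For $0\le\tau\le\Lambda$, let $W(\tau)=\ee^{\tau-\Lambda}$ and $a(\tau)=1/W(\tau)-1$. The row follows the path
\[
x(0)=p,\qquad s(\tau)=1-|x(\tau)|,\qquad
x'(\tau)=\begin{cases}s(\tau)\,v(a(\tau))&\text{if }a(\tau)\le\bar a,\\0&\text{otherwise}.\end{cases}
\]
Light rows therefore always move, while heavy rows wait until $W(\tau)=\frac7{13}$. Doing this in every row gives a path $\bx(\tau)$ starting at a point $\bp$. We set $\bx(\bm)=\bx(\Lambda)$.

\begin{lemma}\label{feasible}
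Property {\rm (P1)} holds.
\end{lemma}
\begin{proof}
Since $g\ge0$ on $[0,\bar a]$, it suffices to show
\begin{equation}\label{goal}
\exp\Big(-\int_0^{\bar a}\frac{g\,da}{1+a}\Big)\ge\frac{1-\mu}s .
\end{equation}
For $0\le y<1/\bar a$, define
\[
\Gamma(y)=\int_0^{\bar a}\frac{y\,da}{(1+a)(1-ay)}=\frac y{1+y}\ln\frac{1+\bar a}{1-\bar ay}.
\]
The function $\ee^{-\Gamma}$ is concave. Indeed, $\Gamma'\le\bar a/(1-\bar ay)$, so the derivative of $\Gamma''-(\Gamma')^2$ with respect to the upper limit $\bar a$ is
\[
\frac2{(1+\bar a)(1-\bar ay)^2}\Big(\frac{\bar a}{1-\bar ay}-\Gamma'\Big)\ge0,
\]
and $\Gamma''-(\Gamma')^2$ vanishes when that limit is $0$.

\textbf{Case 1. $\mu>\frac13$.}
By Lemma~\ref{hbound}, the left side of (\ref{goal}) is at least $\ee^{-\Gamma(\hat h(\mu))}$. By (\ref{const}) and Lemmas~\ref{light} and~\ref{heavy}, the right side is at most
\[
U(\mu)=\begin{cases}
1-\mu+\dfrac{0.0151}{4(1-\frac97\hat h(\mu))}&\text{for light rows},\\[2ex]
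1-\mu+0.184(0.35+\mu)+0.0251\mu&\text{for heavy rows}.
\end{cases}
\]
For heavy rows we used $1/s=1+\rho|v^*|+|\chi|(1+|v^*|/\gamma)$. On each of the two ranges of $\mu$, we are comparing a concave function with a convex one. It is thus enough to check the endpoints:
\[
\begin{array}{c|cc|cc}
&\multicolumn{2}{c|}{\bar a=9/7}&\multicolumn{2}{c}{\bar a=6/7}\\
\mu&1/3&0.55&0.55&1\\\hline
\ee^{-\Gamma(\hat h(\mu))}\ \ge&0.676&0.469&0.632&0.277\\
U(\mu)\ \le&0.674&0.464&0.630&0.274
\end{array}
\]

\textbf{Case 2. $\mu\le\frac13$.}
First,
\begin{equation}\label{slack}
-\ln(1-\mu)-\Gamma(\mu)\ge0.1733\mu .
\end{equation}
To see this, divide the left side by $\mu$ and expand it as a power series. The coefficient of $\mu^j$ is $\frac1{j+1}-\int_0^{9/7}\frac{a^j\,da}{1+a}$. It is negative for $j=2$, where the integral exceeds $0.367$. It is negative for $j\ge3$, because $(\frac97)^4>\frac{16}7$. The quotient is therefore concave. Its endpoint values are $1-\ln\frac{16}7>0.1733$ and $3\ln\frac32-\frac34\ln4>0.176$, which proves (\ref{slack}).

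Next, $-\ln s\le|\chi|/(1-a^\circ h(a^\circ))$, and Lemma~\ref{hbound} gives
\[
\frac1{1-a^\circ h(a^\circ)}\le\min\{2.1,\ 1+4.22\mu\}.
\]
If $b=0$, then $g=\mu/(1-a\mu)$ and $|\chi|=\eta\mu$, so (\ref{goal}) follows from (\ref{slack}). Assume $b>0$. Then $\mu=b+2\nu$ and $|\chi|\le\eta[7\nu+(1-\vartheta)b]$, so
\begin{equation}\label{start}
-\ln s\le0.222\nu+(1-\vartheta)b(0.0151+0.064\mu).
\end{equation}

We now bound $g$. Put $t=a\mu\le\frac37$. Since $\psi\le(1-m_1)(1-am_1)$,
\[
(1-t)m_1(1-m_1)-b\psi\ge(1-m_1)\nu(1-2am_1)\ge0 .
\]
It follows that
\[
\frac h{1-ah}-\frac\mu{1-t}=\frac{Ab\psi}{(1-t)\big(1-t+aA[(1-t)m_1(1-m_1)-b\psi]\big)}\le\frac{Ab\psi}{(1-t)^2}.
\]
We claim that
\[
(1-t)^2\big(1+t-2b+\tfrac12\nu-\tfrac32tb\big)-\psi\ge0 .
\]
For fixed $a$ and $\mu$, the left side is concave in $m_1\in[\mu/2,\mu]$. At $m_1=\mu$ it equals
\[
\mu t\big[3-a-(2-a)t-\tfrac32(1-t)^2\big]\ge\mu t(1-t)(\tfrac32-a)\ge0 .
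\]
At $m_1=\mu/2$ it equals
\[
\mu\big[1-\tfrac a2-at(1-t)-\tfrac t4+\tfrac14(1-t)^2\big].
\]
This bracket decreases in both $a$ and $t$, and it exceeds $0.016$ at $(\frac97,\frac37)$. The claim follows.

Also, $h\ge\mu$ gives $\beta/(1-ah)\ge\frac\vartheta{40}(1-\mu)A(1+t)$. Altogether,
\begin{equation}\label{gbound}
g\le\frac\mu{1-t}+Ab\big(1+t-2b+\tfrac12\nu-\tfrac32tb\big)-\frac\vartheta{40}(1-\mu)A(1+t).
\end{equation}
The integrals needed for (\ref{gbound}) are
\begin{align*}
\int_0^{9/7}\frac{A\,da}{1+a}&=\ln\tfrac{16}7-\tfrac9{16}=0.26417\ldots,\\
\int_0^{9/7}\frac{aA\,da}{1+a}&=\tfrac97+\tfrac9{16}-2\ln\tfrac{16}7=0.19485\ldots.
\end{align*}
Let $\Xi=\int_0^{9/7}\frac{g\,da}{1+a}-\ln s+\ln(1-\mu)$. Combining (\ref{slack})--(\ref{gbound}) with $\mu=b+2\nu\le\frac13$ gives
\begin{align*}
\Xi\le{}&0.0909b-0.333b^2-0.292\mu b^2+\nu(0.522b-0.1246)\\
&+(1-\vartheta)b(0.0151+0.064\mu)-\tfrac\vartheta{40}(0.264-0.135\mu).
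\end{align*}

If $\vartheta=1$, substitute $\mu=b+2\nu$ and use $b^3\ge b^2/4-b/64$. This gives
\[
\Xi\le(-0.406b^2+0.0989b-0.0066)+\nu(-0.584b^2+0.522b-0.1178).
\]
Both quadratics have negative discriminant, so $\Xi\le0$.

If $\vartheta<1$, then $b<\frac7{80}$ and $\frac\vartheta{40}=\frac37b(1-\mu)$. The last subtracted term is then at least $b(0.1131-0.171\mu)$, and
\[
\Xi\le-0.0071b-0.098b^2+\nu(0.992b-0.1246)\le0 .
\]
This proves (\ref{goal}).
\endzm
\end{proof}

\textbf{The value of $\bx(\bm)$.}
Fix $\bo\in(k+1)^E$. A \emph{centered term} is an expression
\begin{equation}\label{centered}
\int_0^1\sum_e\Big\langle d_e^{o(e)}(\tau)-\sum_{i=0}^km_{e,i}d_e^i(\tau),\ \nabla_eF(\by(\tau))\Big\rangle d\tau,
\end{equation}
where $\by(\tau)\in\D$ and the vectors $d_e^i(\tau)$ are determined by $\bm$ alone, and the latter have $\ell_1$-norm $O(1)$. It equals $\ip{\Phi}{\bo-\bm}$, where
\[
\Phi_{e,i}=\int_0^1\ip{d_e^i(\tau)-d_e^0(\tau)}{\nabla_eF(\by(\tau))}\,d\tau
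\]
does not depend on $\bo$. We write $\gtrsim$ for an inequality that holds after adding a bounded number of centered terms. In other words, $\gtrsim$ allows us to replace a charge indexed by $o(e)$ with its mean under $m_e$, provided that the gradient is taken at a point independent of $\bo$.

Let $E_0$ and $E_1$ be the sets of light and heavy rows, and split $\bp=\bp^0+\bp^1$ and $\bo=\bo^0+\bo^1$ accordingly. Products such as $s\bo$ are taken row by row, and we omit the subscript $e$ inside sums over rows. For points supported on $E_0$, define
\[
G(\bz)=F(\bz+\bo^1),\qquad H(\bz)=F(\bz+\bp^1+s\bo^1).
\]
Using the charges from (\ref{prepay}), let
\[
\ell_0=\int_0^1\sum_{E_0}\ip{d^{o(e)}}{\nabla_eF(\tau\bp^0)}\,d\tau,\qquad
\ell(\by)=\int_0^1\sum_{E_1}\ip{d^{o(e)}}{\nabla_eF(\by+\tau\bp^1)}\,d\tau .
\]
Put $Z=\bp^0+s\bo^0$, $V=G(Z)$ and $\ell_1=\ell(\bp^0)$.

Apply Lemma~\ref{ext}(III) to the segments on which the light rows, or the heavy rows, move from $\iota_{o(e)}$ to $p+s\iota_{o(e)}$. This gives
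\begin{equation}\label{hybrid}
V\ge f(\bo)-\ell_0,\qquad H(\bz)\ge G(\bz)-\ell(\by)\quad\text{for }\by\le\bz .
\end{equation}
Next, integrate the gradient along $\tau\bp^0$ and along $\by+\tau\bp^1$. By (\ref{prepay}) and Lemma~\ref{ext}(I),
\begin{align}
F(\bp^0)-f(\bze)&\gtrsim\frac\alpha{W_0}\ell_0+\sum_{E_0}s\ip{\chi}{\nabla_eF(\bp^0)},\label{gain0}\\
F(\by+\bp^1)-F(\by)&\gtrsim\frac{\ell(\by)}\gamma+\sum_{E_1}s\ip{\chi+\rho m}{\nabla_eF(\by+\bp^1)},\label{gain1}
\end{align}
where $\by$ in (\ref{gain1}) is any point supported on $E_0$ and determined by $\bm$.

Let $\xi_e=\nabla_eF(\bp^0)$ for $e\in E_0$ and $\xi_e=\nabla_eF(\bp)$ for $e\in E_1$. In each row put $\theta=\vartheta s$. Let $\bu$ and $\bar\bu$ have rows $\theta\iota_1$ and $\theta\kappa^1$ where $o(e)=0$, and zero rows elsewhere.

The next lemma replays the heavy segment from a different starting point. It is the only step of the proof of (P2) that uses nonnegativity away from $\bze$.

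\begin{lemma}\label{replay}
The quantity $B=H(Z+\bu)-\alpha G(Z+\bu)$ satisfies
\[
\frac\eta{1-\alpha}B\gtrsim-\sum_Es\ip{\chi}{\xi}.
\]
\end{lemma}
\begin{proof}
Let $X$ be supported on $E_0$ with rows $p+\theta\iota_1$, and let $Y=X+(s-\theta)\bo^0$. The point $X$ does not depend on $\bo$. The difference $Y-(Z+\bu)$ has row $\theta(\iota_1-\iota_j)$ when $j=o(e)\ge2$, and is zero elsewhere. Lemma~\ref{ext}(III) on straight segments gives
\begin{align}
G(Y)&\ge G(Z+\bu)-\sum_{e:\,j=o(e)\ge2}\theta\ip{\iota_j+\iota_{j'}}{\xi},\label{r1}\\
H(Z+\bu)&\ge H(Y)-\sum_{e:\,j=o(e)\ge2}\theta\ip{\iota_1+\iota_{j'}}{\xi},\label{r2}\\
H(Y)&\ge F(X+\bp^1)-\sum_E(s-\theta)\ip{\kappa^{o(e)}}{\xi}.\label{r3}
\end{align}
Indeed, the first segment lies above $\bp^0$ and moves only light rows, and the other two lie above $\bp$.

In a heavy row, $\chi+\rho m+\rho\tilde m\in\K$. Since $X+\bp^1\ge\bp$, we get
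\[
\ip{\chi+\rho m}{\nabla_eF(X+\bp^1)}\ge-\rho\ip{\tilde m}{\xi}.
\]
Use (\ref{hybrid}) and (\ref{gain1}) with $\by=X$ and $\bz=Y$, together with $F(X)\ge0$. We obtain
\[
H(Y)\gtrsim G(Y)-\gamma F(X+\bp^1)-\gamma\rho\sum_{E_1}s\ip{\tilde m}{\xi}.
\]
Add $\gamma$ times (\ref{r3}) and multiply by $\alpha=1/(1+\gamma)$:
\[
H(Y)\gtrsim\alpha G(Y)-(1-\alpha)\Big[\sum_{E_0}(1-\vartheta)s\ip{\tilde m}{\xi}+(1+\rho)\sum_{E_1}s\ip{\tilde m}{\xi}\Big].
\]
Finally, add (\ref{r2}) and $\alpha$ times (\ref{r1}). Their combined mean charge in a row is $(1-\alpha)\theta m^\sharp$. The definition of $\chi$ now gives the lemma.
\endzm
\end{proof}

By Lemma~\ref{ext}(II), adding $\bu$ is harmless when it is accompanied by the same amount of $\bar\bu$. We now bound the loss when only $\frac47$ of that amount is added.

\begin{lemma}\label{discount}
For $0\le T\le\Lambda$,
\[
H\big(Z+rT(\bu+\tfrac47\bar\bu)\big)\ge\Big(1-\frac T{40}\Big)V-\ell_1+\frac T{40(1-\alpha)}(\ell_1+B).
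\]
\end{lemma}
\begin{proof}
For $y,z\ge0$ with $y+z\le1$, write
\[
G_{y,z}=G(Z+y\bu+z\bar\bu),\qquad H_{y,z}=H(Z+y\bu+z\bar\bu)+\ell_1 .
\]
By (\ref{hybrid}), $H_{y,z}\ge G_{y,z}$. Put $\delta=rT<\frac1{17}$ and $\lambda=\frac{4\delta}{7(1-\delta)}\le\frac1{28}$. Concavity and Lemma~\ref{ext}(IV) give
\begin{align*}
H_{\delta,4\delta/7}&\ge(1-\lambda)H_{\delta,0}+\lambda H_{\delta,1-\delta},\\
H_{\delta,0}&\ge(1-\delta)V+\delta H_{1,0},\\
H_{\delta,1-\delta}&\ge G_{\delta,1-\delta}\ge2G_{\delta,0}-G_{1,0}\ge2(1-\delta)V-(1-2\delta)G_{1,0}.
\end{align*}
Combining these,
\[
H_{\delta,4\delta/7}\ge(1-\tfrac37\delta)V+\tfrac37\delta\,G_{1,0}+(1-\lambda)\delta\,(H_{1,0}-G_{1,0}).
\]
The last difference is nonnegative. We may therefore lower its coefficient to $\omega=\frac{3\delta}{7(1-\alpha)}\le\frac{27}{28}\delta$. The last two terms then sum to $\omega(H_{1,0}-\alpha G_{1,0})=\omega(\ell_1+B)$. Since $\frac37\delta=\frac T{40}$, the lemma follows.
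\endzm
\end{proof}

\begin{lemma}\label{value}
There is a vector $\Phi(\bm)$ satisfying {\rm (P2)} and {\rm (P3)}.
\end{lemma}
\begin{proof}
For $0\le\tau\le T\le\Lambda$, consider
\[
\bz_T(\tau)=\bx(\tau)+s(\tau)\bo+r(T-\tau)(\bu+\tfrac47\bar\bu)\ \ge\ \bx(\tau).
\]
This point lies in $\D$. Indeed, a row with $u_e\ne0$ has $o(e)=0$ and $|x_e(\tau)|\le\frac13$, and the last term adds less than $0.1$ to it.

In a moving row, let $d^i(\tau)$ be the charges of Lemma~\ref{light} at $a(\tau)$. In a waiting row, let them be zero. Row $e$ of $\bz_T'(\tau)$ plus $s(\tau)d^{o(e)}(\tau)$ lies in $\K$. For $o(e)\ne0$, this is (\ref{pay}). For $o(e)=0$, it is (\ref{zero}) with $\lambda=r\vartheta s/s(\tau)$, which is allowed because $1-\mu\le s(\tau)\le s$ by Lemma~\ref{feasible}. Thus Lemma~\ref{ext}(III) and concavity give
\begin{align*}
F(\bz_T(0))\le{}&F(\bx(T))+\ip{s(T)\bo}{\nabla F(\bx(T))}\\
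&+\int_0^T\sum_Es(\tau)\ip{d^{o(e)}(\tau)}{\nabla_eF(\bx(\tau))}\,d\tau .
\end{align*}
Let $I=\int_0^\Lambda W(T)F(\bz_T(0))\,dT$. Since $\int_\tau^\Lambda W=a(\tau)W(\tau)$,
\[
I\le\int_0^\Lambda W(\tau)\Big[F(\bx(\tau))+\sum_Es(\tau)\ip{\iota_{o(e)}+a(\tau)d^{o(e)}(\tau)}{\nabla_eF(\bx(\tau))}\Big]d\tau .
\]
Replace the coefficient of each gradient with its mean. In a moving row, the mean is $x_e'(\tau)$ by (\ref{pay}). In a waiting row, it is $sm$, the gradient is at most $\xi_e$, and the waiting period has weight $\frac7{13}-W_0=\rho W_0$. Since $W'=W$, we obtain
\begin{equation}\label{upper}
F(\bx(\Lambda))-W_0F(\bp)+\rho W_0\sum_{E_1}s\ip{m}{\xi}\gtrsim I .
\end{equation}

On the other hand, Lemma~\ref{discount} is a lower bound on $F(\bz_T(0))$. We have
\[
\int_0^\Lambda W\,dT=1-W_0,\qquad\frac1{40}\int_0^\Lambda TW\,dT=\eta W_0=1-\alpha-W_0 .
\]
Together with (\ref{hybrid}) and Lemma~\ref{replay}, this gives
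\begin{equation}\label{lower}
\begin{split}
I&\ge\alpha V-\frac{W_0}\gamma\ell_1+\frac{\eta W_0}{1-\alpha}B\\
&\gtrsim\alpha f(\bo)-\alpha\ell_0-\frac{W_0}\gamma\ell_1-W_0\sum_Es\ip{\chi}{\xi}.
\end{split}
\end{equation}
Add (\ref{upper}), (\ref{lower}), $W_0$ times (\ref{gain0}), and $W_0$ times (\ref{gain1}) with $\by=\bp^0$. All charges cancel, and we are left with
\[
F(\bx(\Lambda))\gtrsim\alpha f(\bo)+W_0f(\bze).
\]
The centered terms used along the way sum to $\ip{\Phi(\bm)}{\bo-\bm}$ for a vector $\Phi(\bm)$ independent of $\bo$. As $W_0\ge\frac7{16}$, this is (P2).

For (P3), treat each of the $O(1)$ terms (\ref{centered}) separately. Draw $\tau$ uniformly and draw a solution from $\by(\tau)$. For every $e$, query the $k+1$ solutions obtained by varying the label of $e$. This gives an unbiased estimate of $\nabla F(\by(\tau))$ with entries in $[-M,M]$.
\endzm
\end{proof}

\begin{theorem}\label{main}
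Let $k\ge3$, and let $f$ be nonnegative and $k$-submodular. With $O(n^9k^5)$ queries, Algorithm~\ref{alg} returns a feasible solution of expected value at least $\min\{\frac59,\frac k{2k-1}\}\cdot\OPT$. For every fixed $k\ge5$, no larger constant is achievable with polynomially many queries.
\end{theorem}
\begin{proof}
By (P1) and Lemma~\ref{round}, every solution recorded in the loop costs at most $c(P(\bs))+L'+c_{e^\circ}=L$. There are $O(n^4k^3)$ choices of $(\bs,e^\circ)$, and each uses $O(Nnk)$ queries. This gives the query bound.

Let $\bo$ be optimal. By Line 1, we may assume $|P(\bo)|\ge4$. Deleting an element from $\bo$ cannot increase $f$, so by Lemma~\ref{char} $f$ is monotone on the restrictions of $\bo$. Let $e^*$ give the best one-element restriction. Its value is at least $\OPT/n$.

Among the three most expensive elements of $P(\bo)\setminus\{e^*\}$, let $e^\circ$ be the one whose deletion from $\bo$ loses least, and call this loss $d$. Let $\bs$ be the restriction of $\bo$ to $e^*$ and the other two elements. By Lemma~\ref{char},
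\[
f(\bs)\ge\max\{2d,\ \OPT/n\}.
\]
Let $\bo'$ be $\bo$ with $P(\bs)$ and $e^\circ$ deleted. It is supported on $E'$, it costs at most $L'$, and $f'(\bo')=\OPT-d$.

Apply Lemma~\ref{ogd} with $\by=(1-\frac1N)\bo'$, $D=\sqrt{2n}$ and $C=O(\sqrt{nk}\,M)$. Since the estimates are conditionally unbiased,
\[
\frac1N\sum_j\mathbb E\ip{\Phi(\bm^j)}{\bo'-\bm^j}\le O\Big(\frac{n\sqrt k\,M}{\sqrt N}+\frac{nM}N\Big)\le\frac{\OPT}{7n}
\]
when $C_0$ is large enough. By (P2) for $f'$ and Lemma~\ref{round}, the solutions recorded for this choice have average expected value at least
\begin{align*}
\alpha(\OPT-d)+\frac7{16}f(\bs)-\frac{\OPT}{7n}
&\ge\alpha\OPT+\Big(\frac7{16}-\frac5{18}\Big)f(\bs)-\frac{\OPT}{7n}\\
&\ge\Big(\alpha+\frac1{60n}\Big)\OPT .
\end{align*}
The last assertion is the theorem of Chen~\cite{C} quoted in the introduction, since \tM\ with $L=c(E)$ is unconstrained.
\endzm
\end{proof}

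\begin{rmk}
Properties (P1)--(P3) do not refer to the costs. For a matroid constraint, omit the enumeration, require $(|m_e|)_e$ to lie in the matroid polytope, and use matroid pipage rounding~\cite{CCPV} after drawing the labels. The same argument then gives the ratio $\alpha-\varepsilon$.
\end{rmk}

Finally, we show that for $3\le k\le7$, where $\alpha\ge\frac7{13}>0.538$, nonnegativity at infeasible points is indispensable. The proof is a standard hidden-set argument~\cite{FMV,V}.

\begin{theorem}\label{barrier}
Let $k\ge2$. Suppose that the $k$-submodular function $f$ may take negative values on infeasible solutions. Then no algorithm with polynomially many queries has ratio $0.537$ for \tM, even with unit costs.
\end{theorem}
\begin{proof}
Fix a small $\delta>0$. Let $n=\lceil2\delta^{-1}\ln\delta^{-1}\rceil L$, and let $O\subseteq E$ be a uniformly random set of size $L$. For $\bx\in(k+1)^E$, put
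\[
y=\frac{|X_1|}L,\qquad z=\frac{|P(\bx)\setminus X_1|}L,\qquad w=\Big(\frac{|X_1\cap O|}L-\delta\Big)^+,
\]
and define
\[
f(\bx)=\min\{1-\delta,\ 1-(1-w)\ee^{w-y}\}+0.23(z-y).
\]
As a function of $|X_1\cap O|/L$ and $|X_1\setminus O|/L$, the expression $1-(1-w)\ee^{w-y}$ has partial derivatives $\ee^{w-y}$ and $(1-w)\ee^{w-y}$. Both are nonnegative and nonincreasing in each variable. The minimum is thus a monotone submodular function of $X_1$, and $f$ is $k$-submodular by Lemma~\ref{char}. Since $(1-w)\ee^w\le1$, $f$ is nonnegative when $y\le1$. Taking $X_1=O$ shows $\OPT\ge0.77-\delta$.

Let $f_0$ be the same function with $w$ replaced by $0$. It does not depend on $O$. If $y\ge\ln\delta^{-1}$, then $f(\bx)=f_0(\bx)$. For any other fixed $\bx$, Hoeffding's inequality gives $\Pr[w>0]\le\ee^{-\delta^2L/2}$. Hence, with probability $1-o(1)$, an algorithm with polynomially many queries behaves as it does on $f_0$, and its output has value at most
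\[
\max_{0\le y\le1}\{1-\ee^{-y}+0.23(1-2y)\}<0.413 .
\]
Feasible values never exceed $1.23$, and $0.413/(0.77-\delta)<0.537$ for small $\delta$.
\endzm
\end{proof}

\end{document}
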